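\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{cite,amsmath,amssymb}

\newtheorem{secthm}{Theorem}[section]
\newtheorem{seclem}[secthm]{Lemma}
\newtheorem{secprop}[secthm]{Proposition}
\newtheorem{secrem}[secthm]{Remark}
\newcommand{\bR}{\mathbb R}
\newcommand{\cC}{\mathcal C}
\newcommand{\cO}{\mathcal O}
\def\red{\hfill$\lhd$}

\title{\LARGE\bf A Short Proof of the Relations between\\ Differential and Incremental Energy Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kawano, Besselink, and Scherpen related the differential and incremental energy functions of a nonlinear system in four theorems, assuming exponential decay and, for controllability, an optimal state feedback. We derive all four from one fact: as the initial state moves along a segment, the response traces a $C^1$ curve in $L_2$. The two integral bounds compare a chord of this curve with its length, and the two limit relations express its velocity. No assumption is added, and the integral bounds become sharper. Two separate arguments complement this proof. The first shows that their limit inequality for controllability is an equality under its original hypotheses. The second identifies a recurrence condition that one implication of their positive definiteness theorem needs, and proves the other two implications as stated.
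\end{abstract}

\section{Introduction}
Balanced truncation ranks the states of a system by the input energy needed to reach them and the output energy that they release. For nonlinear systems, these energies can be measured from an equilibrium~\cite{Scherpen:93}, between two trajectories~\cite{BWS:14}, or along the variational system~\cite{KS:17}. The last two choices give the incremental and the differential energy functions.

The main result of Kawano, Besselink, and Scherpen~\cite{KBS:25} is a comparison of these two families, stated in their Theorems 3.1--3.4. Under decay and optimality assumptions, an incremental function is at most a path integral of the differential one, and a rescaled limit of the incremental function bounds or equals the differential one. The aim of this paper is to prove the four theorems by a single short argument.

\subsubsection*{Literature Review}
The proofs in~\cite{KBS:25} are the only ones known to us. They are elementary, but consist of four separate computations. Two interchange a double integral and apply Jensen's inequality, and two pass to a limit under a time integral. Each controllability proof also needs its own admissibility estimate. These computations draw on~\cite{KB:24}, and the integration of differential quantities along paths is standard in contraction analysis~\cite{FS:14}. Bounds on incremental energy functions by generalized Gramians appear in~\cite{Kawano:22}.

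The tools used below are classical. The variational system is treated as the derivative of an operator between signal spaces in~\cite{FSG:02} and, for differential Gramians on a finite horizon, in~\cite{KS:21}. The mean value inequality for such operators is used in incremental gain analysis~\cite{FrS:03}. We apply this viewpoint on a half-line, where it contains all four comparison theorems.

\subsubsection*{Contribution}
The first item below is the simplified proof. It does not depend on the other two.
\begin{itemize}
\item We obtain \cite[Theorems 3.1--3.4]{KBS:25}, under their own hypotheses, from one application of dominated convergence and the fact that a chord is no longer than its arc. No double integral occurs, and both admissibility checks are read off from the decay bound. The energy of the path is improved to its squared length.
\item We show that the hypotheses of \cite[Theorem 3.2]{KBS:25} already give equality in that theorem. In \cite[Remark 4.6]{KBS:25}, equality requires a solution of a differential Riccati equation.
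\item We show that one implication of \cite[Theorem 4.1]{KBS:25} holds exactly when every trajectory has an $\omega$-limit point in the domain, and can fail otherwise. We prove the other two without an invariance principle.
\end{itemize}
Theorem numbers of~\cite{KBS:25} refer to its arXiv version. Its Theorem 4.5 and Corollary 4.7 are neither used nor reproved.

\subsubsection*{Organization}
Section~\ref{sec:pre} fixes the setting. Section~\ref{sec:rel} contains the comparison theorems, and Section~\ref{sec:pd} treats positive definiteness. Examples and conclusions follow in Sections~\ref{sec:ex} and~\ref{sec:con}. All proofs are collected in the Appendix.

\subsubsection*{Notation}
We write $|\cdot|$ for the Euclidean norm and its induced matrix norm, and $D$ for the Jacobian with respect to the state. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $L_2$ norm and inner product, on $(-\infty,0]$ for controllability and on $[0,\infty)$ for observability.

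\section{Preliminaries}\label{sec:pre}
Let $f$, $g$, and $h$ be of class $C^2$ on $\bR^n$. We study
\begin{align}\label{eq:sys}
\dot x=f(x)+g(x)u,\quad y=h(x),\quad x(0)=x_0,
\end{align}
with $u\in\bR^m$ and $y\in\bR^p$, together with its variational system
\begin{align}\label{eq:var}
\dot{\delta x}&=A(x,u)\delta x+g(x)\delta u,\quad \delta x(0)=\delta x_0,\\
\delta y&=Dh(x)\delta x,\nonumber
\end{align}
where $A(x,u):=Df(x)+\sum_j u_jDg_j(x)$. The \emph{differential controllability and observability functions}~\cite{KS:17} are
\begin{align*}
E_{d\cC}(x_0,u,\delta x_0)&:=\inf_{\delta u}\tfrac12\|\delta u\|^2,\\
E_{d\cO}(x_0,\delta x_0)&:=\tfrac12\|\delta y\|^2 .
\end{align*}
The infimum runs over the \emph{admissible} $\delta u$, namely those in $L_2$ for which $\delta x(t)\to0$ as $t\to-\infty$. In $E_{d\cO}$, both $u$ and $\delta u$ vanish.

Let $\varphi_t$ be the flow of $f$. For a $C^2$ feedback $k:W\to\bR^m$ on an open set $W\subset\bR^n$, let $\varphi^k_t$ be the flow of $f+gk$, and put
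\begin{align*}
u_{x_0}(t):=k(\varphi^k_t(x_0)).
\end{align*}
The set $W$ is \emph{forward (backward) complete} for a flow if solutions starting in $W$ exist and stay in $W$ for all $t\ge0$ ($t\le0$).

Both flows are of class $C^2$, and their Jacobians solve the linearized equations. Thus, for zero inputs, $\delta y(t)=D(h\circ\varphi_t)(x_0)\delta x_0$. Since $D(f+gk)=A(x,k(x))+gDk$, the pair
\begin{align}\label{eq:pair}
\delta x(t)=D\varphi^k_t(x_0)\delta x_0,\quad
\delta u(t)=D(k\circ\varphi^k_t)(x_0)\delta x_0
\end{align}
solves~\eqref{eq:var} along $u=u_{x_0}$.

\section{Relations between the Energy Functions}\label{sec:rel}
This section recalls the incremental functions, states one lemma, and specializes it first to controllability and then to observability.

\subsection{Incremental Functions and a Curve of Responses}
Let $(x',u',y')$ be a second solution of~\eqref{eq:sys}, with $x'(0)=x_0'$. Following~\cite{KBS:25}, the \emph{incremental controllability and observability functions} are
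\begin{align*}
E_{i\cC}(x_0,u,x_0')&:=\inf_{u'}\tfrac12\|u'-u\|^2,\\
E_{i\cO}(x_0,x_0')&:=\tfrac12\|y'-y\|^2 .
\end{align*}
Here $u'$ is \emph{admissible} if $u'-u\in L_2$ and $x'(t)-x(t)\to0$ as $t\to-\infty$. In $E_{i\cO}$, both $u$ and $u'$ vanish.

Let $I$ be $[0,\infty)$ or $(-\infty,0]$, and let $(t,x)\mapsto\psi_t(x)$ be a $C^1$ map from $I\times W$ to a Euclidean space. We say that $\psi$ has \emph{decaying sensitivity} if, for some $c,\lambda>0$,
\begin{align}\label{eq:dec}
|D\psi_t(x)|\le ce^{-\lambda|t|}\quad\text{on }I\times W.
\end{align}
For $x_0,x_0'$ joined by a segment in $W$, the mean value inequality then gives
\begin{align}\label{eq:lip}
|\psi_t(x_0')-\psi_t(x_0)|\le ce^{-\lambda|t|}|x_0'-x_0|.
\end{align}
Conversely, \eqref{eq:lip} yields~\eqref{eq:dec} on letting $x_0'\to x_0$ along lines. Hence the differential and the incremental decay assumptions of~\cite{KBS:25} are both covered by~\eqref{eq:dec}.

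\begin{seclem}\label{lem}
Let $\psi$ have decaying sensitivity, and let $x_0+sv\in W$ for $s\in[0,a]$, where $a>0$. Put
\begin{align*}
w_s(t)&:=\psi_t(x_0+sv)-\psi_t(x_0),\\
z_s(t)&:=D\psi_t(x_0+sv)v.
\end{align*}
Then $s\mapsto w_s$ is a $C^1$ curve in $L_2(I)$ with velocity $z_s$. In particular,
\begin{align}
\|w_a\|&\le\int_0^a\|z_s\|\,ds,\label{eq:chord}\\
\lim_{s\to0^+}\|w_s\|/s&=\|z_0\|.\label{eq:speed}
\end{align}
\end{seclem}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

Below, $\gamma(s):=x_0+s(x_0'-x_0)$ for $s\in[0,1]$, and $\gamma':=x_0'-x_0$.

\subsection{Controllability Functions}
Parts (a) and (b) of the next theorem contain Theorems 3.1 and 3.2 of~\cite{KBS:25}, respectively.

\begin{secthm}\label{thm:con}
Let $W$ be open and backward complete for $\varphi^k$. Assume that $\varphi^k_t$ and $k\circ\varphi^k_t$ have decaying sensitivity on $(-\infty,0]\times W$.

(a) Suppose that $E_{d\cC}(x_0,u_{x_0},\delta x_0)=\frac12\|\delta u\|^2$, with $\delta u$ as in~\eqref{eq:pair}, on $W\times\bR^n$. Whenever $\gamma$ lies in $W$,
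\begin{align*}
E_{i\cC}(x_0,u_{x_0},x_0')
&\le\Bigl(\int_0^1\!\sqrt{E_{d\cC}(\gamma(s),u_{\gamma(s)},\gamma')}\,ds\Bigr)^2\\
&\le\int_0^1E_{d\cC}(\gamma(s),u_{\gamma(s)},\gamma')\,ds.
\end{align*}

(b) Suppose that $E_{i\cC}(x_0,u_{x_0},x_0')=\frac12\|u_{x_0'}-u_{x_0}\|^2$ on $W\times W$. For all $(x_0,\delta x_0)\in W\times\bR^n$, the following limit exists and satisfies
\begin{align}\label{eq:limC}
\lim_{s\to0^+}\frac{E_{i\cC}(x_0,u_{x_0},x_0+s\delta x_0)}{s^2}
\ge E_{d\cC}(x_0,u_{x_0},\delta x_0).
\end{align}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

The reverse of~\eqref{eq:limC} is not obtained under these hypotheses in~\cite{KBS:25}. It follows from a separate argument.

\begin{secprop}\label{prop:eq}
Under the hypotheses of Theorem~\ref{thm:con}(b), equality holds in~\eqref{eq:limC}, and $\delta u$ in~\eqref{eq:pair} attains the infimum defining $E_{d\cC}$.
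\end{secprop}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\subsection{Observability Functions}
Parts (a) and (b) below contain Theorems 3.3 and 3.4 of~\cite{KBS:25}, respectively.

\begin{secthm}\label{thm:ob}
Let $W$ be open and forward complete for $\varphi$. Assume that $h\circ\varphi_t$ has decaying sensitivity on $[0,\infty)\times W$.

(a) Whenever $\gamma$ lies in $W$,
\begin{align*}
E_{i\cO}(x_0,x_0')
&\le\Bigl(\int_0^1\!\sqrt{E_{d\cO}(\gamma(s),\gamma')}\,ds\Bigr)^2\\
&\le\int_0^1E_{d\cO}(\gamma(s),\gamma')\,ds.
\end{align*}

(b) For all $(x_0,\delta x_0)\in W\times\bR^n$,
\begin{align*}
\lim_{s\to0^+}\frac{E_{i\cO}(x_0+s\delta x_0,x_0)}{s^2}=E_{d\cO}(x_0,\delta x_0).
\end{align*}
\end{secthm}
\begin{proof}
See Appendix~\ref{app:A}.
\end{proof}

\section{Positive Definiteness of the Differential Observability Function}\label{sec:pd}
In this section, both inputs vanish and no decay rate is assumed. According to \cite[Theorem 4.1]{KBS:25}, any two of properties 1)--3) below imply the third. The next theorem confirms two of these implications and gives the exact range of the remaining one.

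\begin{secthm}\label{thm:pd}
Let $W$ be open, connected, and forward complete for $\varphi$. Let $Q:W\to\bR^{n\times n}$ be a symmetric $C^1$ solution of
\begin{align}\label{eq:lya}
\sum_i f_i\frac{\partial Q}{\partial x_i}+Q\,Df+(Df)^\top Q=-(Dh)^\top Dh.
\end{align}
Consider these properties, each for all $(x_0,\delta x_0)\in W\times\bR^n$:
\begin{enumerate}
\item $\delta x(t)\to0$ as $t\to\infty$;
\item $\delta y\equiv0$ only if $\delta x_0=0$;
\item $Q$ is the only symmetric $C^1$ solution of~\eqref{eq:lya}, it is positive definite on $W$, and $2E_{d\cO}(x_0,\delta x_0)=\delta x_0^\top Q(x_0)\delta x_0$;
\item $\varphi_t(x_0)$ has an $\omega$-limit point in $W$.
\end{enumerate}
Then 3) holds if and only if 1), 2), and 4) all hold.
\end{secthm}
\begin{proof}
See Appendix~\ref{app:B}.
\end{proof}

\begin{secrem}
Property 4) cannot be omitted, as Section~\ref{sec:ex} shows. It is automatic if every forward trajectory stays in a compact subset of $W$, which is the usual setting of the invariance principle invoked in~\cite{KBS:25}. In that case, the first two steps of Appendix~\ref{app:B} are the whole proof. The last two steps serve only to dispense with compactness.
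\red
\end{secrem}

\section{Examples}\label{sec:ex}
First, take $f(x)=-x$, $h(x)=x^2$, and $W=(-2,2)$. Then $|D(h\circ\varphi_t)|\le4e^{-2t}$, and
\begin{align*}
E_{i\cO}(x_0,x_0')=\frac{((x_0')^2-x_0^2)^2}{8},\quad
E_{d\cO}(x_0,\delta x_0)=\frac{x_0^2\,\delta x_0^2}{2}.
\end{align*}
For $(x_0,x_0')=(0,1)$, the three quantities in Theorem~\ref{thm:ob}(a) are $1/8$, $1/8$, and $1/6$. The length bound is attained, whereas the bound of~\cite{KBS:25} is strict.

Next, take $f(x)=e^{-x}$, $h(x)=x$, and $W=\bR$. For all $t\ge0$,
\begin{align*}
x(t)=\log(e^{x_0}+t),\quad
\delta y(t)=\delta x(t)=\frac{\delta x_0}{1+te^{-x_0}}.
\end{align*}
So $W$ is forward complete, and properties 1) and 2) of Theorem~\ref{thm:pd} hold. However, $Q(x)=e^x+\alpha e^{2x}$ solves~\eqref{eq:lya} for every $\alpha\in\bR$, and it is not positive definite on $W$ when $\alpha<0$. Thus 1) and 2) alone do not imply 3).

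\section{Conclusion}\label{sec:con}
Under exponential decay, and with an optimal feedback in the controllability case, the four comparison theorems of~\cite{KBS:25} describe the chord and the velocity of a curve in $L_2$. This gives one proof for all of them and sharpens the two integral bounds. Separate arguments turned the controllability limit into an identity and located the recurrence condition in the positive definiteness theorem. We have not addressed the comparison of controllability functions when no optimal feedback exists.

\appendix
\subsection{Proofs for Section~\ref{sec:rel}}\label{app:A}

\subsubsection{Proof of Lemma~\ref{lem}}
As $r\to s$, both $(w_r-w_s)/(r-s)$ and $z_r$ tend to $z_s$ at each $t$. By~\eqref{eq:lip} and~\eqref{eq:dec}, both are bounded by the $L_2$ function $c|v|e^{-\lambda|t|}$. By dominated convergence, both tend to $z_s$ in $L_2$. So the curve is $C^1$ with velocity $z_s$. Since $w_0=0$, we obtain~\eqref{eq:speed}, and~\eqref{eq:chord} follows from
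\begin{align*}
\|w_a\|^2=\int_0^a\langle w_a,z_s\rangle\,ds\le\|w_a\|\int_0^a\|z_s\|\,ds.
\end{align*}
\QED

\subsubsection{Proof of Theorem~\ref{thm:con}}
Apply the lemma to $\psi_t=k\circ\varphi^k_t$, so that $w_s=u_{x_0+sv}-u_{x_0}$.

(a) Take $v=\gamma'$ and $a=1$. The input $u_{x_0'}$ is admissible, by~\eqref{eq:lip} for $\psi$ and $\varphi^k$. Hence $E_{i\cC}(x_0,u_{x_0},x_0')\le\frac12\|w_1\|^2$. By hypothesis, $E_{d\cC}(\gamma(s),u_{\gamma(s)},\gamma')=\frac12\|z_s\|^2$. The first inequality now follows from~\eqref{eq:chord}, and the second is the Cauchy--Schwarz inequality.

(b) Take $v=\delta x_0$ and $a$ small. By hypothesis and~\eqref{eq:speed}, the limit is $\frac12\|z_0\|^2$. The signal $z_0$ is the input $\delta u$ in~\eqref{eq:pair}, which is admissible by~\eqref{eq:dec} for $\psi$ and $\varphi^k$. Hence $\frac12\|z_0\|^2\ge E_{d\cC}(x_0,u_{x_0},\delta x_0)$.
\QED

\subsubsection{Proof of Proposition~\ref{prop:eq}}
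We use the terminal-cost device of optimal control: follow a given input on a finite interval, and use the feedback outside it. Let $x(t)=\varphi^k_t(x_0)$ and $u=u_{x_0}$. Fix $T>0$ and any admissible $\delta u$, with response $\delta x$.

Let $x_s$ solve~\eqref{eq:sys} backward from $x_s(0)=x_0+s\delta x_0$ with input $u+s\delta u$. The quotient $q_s:=(x_s-x)/s$ satisfies $q_s(0)=\delta x_0$ and
\begin{align*}
\dot q_s=\Bigl(\int_0^1A(x+r(x_s-x),u)\,dr\Bigr)q_s+g(x_s)\delta u.
\end{align*}
On $[-T,0]$, the input $\delta u$ is integrable, and the coefficients are bounded as long as $|x_s-x|\le1$. Gronwall's inequality therefore bounds $q_s$ independently of $s$. For small $s$, it follows that $x_s$ exists on $[-T,0]$, and $x_s\to x$ uniformly there as $s\to0^+$. The coefficients then converge uniformly to those of~\eqref{eq:var}, so $q_s(-T)\to\delta x(-T)$ by Gronwall's inequality again.

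For small $s$, the segment from $x(-T)$ to $x_s(-T)$ lies in $W$. Continue $x_s$ to $t<-T$ with the feedback $k$. By~\eqref{eq:lip}, the state and input differences there are at most $ce^{\lambda(t+T)}s|q_s(-T)|$, where $c,\lambda$ are chosen to serve both decay assumptions. The resulting input is admissible, and so
\begin{align*}
\frac{2E_{i\cC}(x_0,u,x_0+s\delta x_0)}{s^2}
\le\|\delta u\|^2+\frac{c^2}{2\lambda}|q_s(-T)|^2.
\end{align*}
Let $s\to0^+$ and then $T\to\infty$. Since $\delta x(-T)\to0$, the limit in~\eqref{eq:limC} is at most $\frac12\|\delta u\|^2$. Taking the infimum over $\delta u$ gives equality in~\eqref{eq:limC}. That limit was shown above to be the cost of the input in~\eqref{eq:pair}, which is therefore optimal.
\QED

\subsubsection{Proof of Theorem~\ref{thm:ob}}
Apply the lemma to $\psi_t=h\circ\varphi_t$. By definition,
\begin{align*}
E_{i\cO}(x_0,x_0+sv)&=E_{i\cO}(x_0+sv,x_0)=\tfrac12\|w_s\|^2,\\
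E_{d\cO}(x_0+sv,v)&=\tfrac12\|z_s\|^2.
\end{align*}
Part (a) follows from~\eqref{eq:chord} with $v=\gamma'$ and $a=1$, and the Cauchy--Schwarz inequality. Part (b) is~\eqref{eq:speed} with $v=\delta x_0$.
\QED

\subsection{Proof of Theorem~\ref{thm:pd}}\label{app:B}
Put $V(t):=\delta x(t)^\top Q(x(t))\delta x(t)$. Equation~\eqref{eq:lya} says that $\dot V=-|\delta y|^2$, so
\begin{align}\label{eq:bal}
V(0)=V(T)+\int_0^T|\delta y|^2dt.
\end{align}

\emph{Step 1: 1), 2), and 4) imply 3).}
Choose $T_j\to\infty$ such that $x(T_j)$ converges in $W$. By 1), $V(T_j)\to0$, and hence $V(0)=2E_{d\cO}(x_0,\delta x_0)$. This applies to every symmetric $C^1$ solution, which proves uniqueness. Positivity follows from 2) and the continuity of $\delta y$.

\emph{Step 2: first consequences of 3).}
From now on, assume 3). Property 2) is immediate, and~\eqref{eq:bal} shows that $V(t)$ decreases to $0$. If $x(t)$ stays in a compact subset of $W$, then $Q(x(t))$ is uniformly positive definite, so 1) and 4) hold. It remains to prove that every trajectory converges in $W$.

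\emph{Step 3: some compact $K\subset W$ meets $\varphi_t(K)$ for arbitrarily large $t$.}
Suppose not. We build a second solution of~\eqref{eq:lya} by averaging, as is usual for proper group actions~\cite{Palais:61}. Take a smooth nonzero $b\ge0$ on $\bR^n$ with compact support $B\subset W$. For $x\in W$, set
\begin{align*}
S(x):=\int_{\bR}b(\varphi_t(x))\,D\varphi_t(x)^\top D\varphi_t(x)\,dt,
\end{align*}
with zero integrand where the flow is undefined.

The integrand is $C^1$ on the open domain of the flow. It vanishes outside $\{(t,x):\varphi_t(x)\in B\}$, a subset of that domain. This subset is closed in $\bR\times W$ by forward completeness and the compactness of $B$; for $t\le0$, write its defining condition as $x\in\varphi_{|t|}(B)$. So the integrand is $C^1$ on $\bR\times W$. Apply our supposition to the union of $B$ and a closed ball in $W$. It shows that, for $x$ in this ball, the integrand vanishes outside a fixed bounded time interval. Hence $S$ is $C^1$.

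Moreover, $S$ is symmetric, and $S(x)\ne0$ where $b(x)>0$. A shift of the integration variable gives
\begin{align*}
D\varphi_\tau(x)^\top S(\varphi_\tau(x))D\varphi_\tau(x)=S(x),\quad\tau\ge0.
\end{align*}
Differentiating at $\tau=0$ shows that $S$ solves~\eqref{eq:lya} with zero right-hand side. Thus $Q+S$ contradicts the uniqueness in 3).

\emph{Step 4: convergence.}
We argue as in the fixed point theory of contractive maps~\cite{Edelstein:62}. Let $d$ be the Riemannian distance of $Q$ on $W$, which induces the usual topology. Since $V$ decreases to $0$ for every tangent vector, the $Q$-length of the image under $\varphi_t$ of any piecewise $C^1$ path decreases to $0$, by dominated convergence. Hence each $\varphi_t$ is nonexpansive for $d$, and $d(\varphi_t(x),\varphi_t(x'))\to0$ for all $x,x'\in W$.

By Step 3 and compactness, there are $t_j\to\infty$ and $\xi_j\to\xi$ in $K$ with $\varphi_{t_j}(\xi_j)\to x^*\in K$. For every $x\in W$,
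\begin{align*}
d(\varphi_{t_j}(x),\varphi_{t_j}(\xi_j))
\le d(\varphi_{t_j}(x),\varphi_{t_j}(\xi))+d(\xi,\xi_j)\to0,
\end{align*}
so $\varphi_{t_j}(x)\to x^*$. Consequently, $\varphi_\tau(x^*)=\lim_j\varphi_{t_j}(\varphi_\tau(\xi))=x^*$ for all $\tau\ge0$. Finally, $d(\varphi_t(x),x^*)=d(\varphi_t(x),\varphi_t(x^*))\to0$ for every $x\in W$, and Step 2 completes the proof.
\QED

\end{document}
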